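# Tail Properties of Bandwidth Selectors for Kernel Density Estimation on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuruta and Sagae showed that the least squares cross-validation (LSCV) selector and the direct plug-in (DPI) selector for circular data are asymptotically normal, with relative rates $n^{-1/10}$ and $n^{-5/14}$. We strengthen both theorems to Cramér-type expansions with Berry–Esseen bounds. For the von Mises kernel these bounds are sharp, and we also find the exact large deviation exponents. The two selectors undersmooth by a fixed factor with log-probabilities of order $-n^{1/5}$ and $-n^{3/7}$.

We then construct a root-$n$ efficient selector whose undersmoothing probability is at most $e^{-n/\ell_n}$, where $\ell_n\to\infty$ is as slow as desired. It also has the optimal moderate deviation constant and the optimal oversmoothing exponent. No consistent selector has an exponentially small undersmoothing probability.

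## 1 Introduction

A kernel density estimate on the circle is governed by its concentration parameter $\kappa$. A value that is too large undersmooths and creates spurious modes, and a value that is too small oversmooths. A selector should therefore be judged both by its typical distance from the optimal value $\kappa_*$ and by how often it misses badly.

The typical distance is well understood. [Tsuruta and Sagae (2017)] obtained normal limits for the LSCV selector of [Hall et al. (1987)] and the DPI selector of [Di Marzio et al. (2011)]. [Ameijeiras-Alonso (2022)] developed multistage plug-in rules, and [Tenreiro (2022)] reached the rate $n^{-1/2}$ with a Fourier series rule. On the real line, that rate was attained by [Hall et al. (1991)] and [Chiu (1991)]. [Hall and Marron (1991)] showed that it is optimal, and [Fan and Marron (1992)] found the best variance.

A normal limit gives no rate for the probability of a large error. The closest work on this question appears to be [Chiu (1990)], who approximated a regression bandwidth by a weighted sum of exponential variables. Deviation principles are known for density estimators with deterministic bandwidths; see [Mokkadem et al. (2006)]. We know of no Berry–Esseen bound or deviation principle for the selected bandwidth itself, on the circle or on the line.

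This paper makes three contributions.

1. We replace the two normal limits of Tsuruta and Sagae by expansions of the relative error of the tail probabilities. We need three and four Sobolev derivatives of the density, where they assume four and six derivatives. We also minimize the LSCV criterion over all $\kappa\ge0$, whereas they use a window around the unknown $\kappa_*$.
2. We find the large deviations of both selectors. LSCV with the von Mises kernel has a phase transition: the speed of its oversmoothing probability jumps from $n^{1/5}$ to $n$ at $\kappa=2^{-3/5}\kappa_*$. A plug-in rule with pilot bandwidth $b$ undersmooths at speed $nb^4$, even if a higher-order pilot makes it root-$n$ consistent.
3. We introduce a capped plug-in rule, whose tails match lower bounds for all selectors.

Our kernels are smooth and rapidly decreasing. This class is narrower than that of Tsuruta and Sagae, and it contains the von Mises kernel that they recommend.

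## 2 Properties of kernel density estimation

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a non-uniform density $f$ on $[-\pi,\pi)$. Put
$$c_k=\int e^{-ik\theta}f(\theta)d\theta,\qquad \hat c_k=\frac1n\sum_je^{-ik\Theta_j},\qquad R(f)=\int f^2,\qquad M=\max f.$$
We write $f\in H^s$ if $\sum|k|^{2s}|c_k|^2<\infty$, and **we always assume $f\in H^3$**. Let
$$\psi=\psi(f)=R(f'')=\frac1{2\pi}\sum_kk^4|c_k|^2>0.$$
For a function $a$ on $\mathbb R$, let $\langle a\rangle=(2\pi)^{-1}\int a(\xi)d\xi$. We write $(P_n-P)H=n^{-1}\sum_iH(\Theta_i)-\mathrm EH(\Theta_1)$. Positive constants $c,C$ may depend on $f$, the kernels and fixed parameters.

**Definition 1 (Kernel function).** A *profile* is a $C^\infty$ function $L$ on $[0,\infty)$ that decreases faster than any power, together with all its derivatives, and satisfies $\int_{\mathbb R}L(z^2/2)dz=1$. For $\kappa=h^{-2}$, its kernel $K_h(\theta)$ is $L(\kappa\{1-\cos\theta\})$ divided by its integral over the circle. We set
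$$\phi(\xi)=\int L(z^2/2)\cos(\xi z)dz,\qquad \mu=\int z^2L(z^2/2)dz,\qquad r=\langle\phi^2\rangle .$$

The density estimator is $\hat f_h(\theta)=n^{-1}\sum_iK_h(\theta-\Theta_i)$, and for its profile we assume $L\ge0$ and $L(0)>0$. Note that $\langle\phi\rangle=L(0)$. The von Mises (VM) kernel has
$$L(t)=(2\pi)^{-1/2}e^{-t},\quad \phi(\xi)=e^{-\xi^2/2},\quad \mu=1,\quad r=(2\sqrt\pi)^{-1},\quad 2L(0)=2^{3/2}r.$$

As in [Tsuruta and Sagae (2017)], the target is the minimizer of the asymptotic mean integrated squared error $\mu^2h^4\psi/4+r/(nh)$:
$$h_*=\{r/(n\mu^2\psi)\}^{1/5},\qquad \kappa_*=h_*^{-2}=\beta(L)(n\psi)^{2/5},\qquad\beta(L)=(\mu^2/r)^{2/5}.$$

Let $\rho_k(h)=\int K_h(\theta)\cos(k\theta)d\theta$ and $\mathcal D=h\,d/dh$.

**Lemma 1.** For any profile, $j\in\{0,1\}$ and $l\ge0$, the following hold uniformly in $k$ and small $h$:
$$\mathcal D^j\rho_k(h)=\{(\xi\partial_\xi)^j\phi\}(hk)+O(h^2(1+|hk|)^{-l}),$$
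$$\mathcal D^j\{1-\rho_k(h)\}=2^{j-1}\mu h^2k^2+O(h^4k^4),\qquad h\mathcal D^jK_h(0)=(-1)^jL(0)+O(h^2).$$
For the profile of $\hat f_h$, they hold for all $h\le1$.

Following [Bickel and Rosenblatt (1973)], we replace the empirical process by a Gaussian one. Let $W$ be a Brownian motion, and put
$$Z_k=\sqrt n(\hat c_k-c_k),\qquad X_k=\int e^{-ik\theta}\sqrt{f(\theta)}\,dW(\theta),\qquad \nu_h(a)=\frac h{2\pi}\sum_ka(hk)|X_k|^2.$$
Let $\omega(\xi)=\min(\xi^2,\xi^{-2})$ and $\|X\|_h^2=\sum_k\omega(hk)|X_k|^2$.

**Lemma 2.** The sample and $(X_k)$ can be coupled so that, for $h\le1$ and $y\ge\log n$, with probability at least $1-Ce^{-y}$,
$$\|X\|_h^2\le C(h^{-1}+y),\qquad\|Z-X\|_h\le C(h^{-1}n^{-1/2}y+hy^{1/2}).$$

Both lemmas are proved in Appendix A. We also need an inequality for degenerate U-statistics.

**Lemma 3 ([Giné et al. (2000)]).** Let $\Gamma$ be an even real function with summable Fourier coefficients $g=(g_k)$. Let $U$ be the completely degenerate part of the Hoeffding decomposition of $\sum_{i\ne j}\Gamma(\Theta_i-\Theta_j)$. For $y>0$, with probability at least $1-Ce^{-y}$,
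$$|U|\le C\{\|g\|_{\ell^2}(ny^{1/2}+n^{1/2}y^{3/2})+\|g\|_{\ell^\infty}ny+\|g\|_{\ell^1}y^2\},$$
where $C$ depends only on an upper bound for $M$.

This is their Theorem 3.3 combined with the decoupling inequality of [de la Peña and Montgomery-Smith (1995)]. The $L^2$ norms of the degenerate kernel and of its sections are at most $C\|g\|_{\ell^2}$. Its operator norm is at most $C\|g\|_{\ell^\infty}$, and its supremum is at most $C\|g\|_{\ell^1}$.

## 3 Bandwidth selectors

### 3.1 Least squares cross-validation

The criterion is
$$\mathrm{CV}(h)=R(\hat f_h)-\frac{2\alpha}{n^2}\sum_{i\ne j}K_h(\Theta_i-\Theta_j)=\frac1{2\pi}\sum_k\{(\alpha-\rho_k)^2-\alpha^2\}|\hat c_k|^2+\frac{2\alpha K_h(0)}n.\tag{3.1}$$
We allow both $\alpha=n/(n-1)$, which is the leave-one-out criterion, and $\alpha=1$, which is the version analysed by Tsuruta and Sagae. Let $\hat\kappa_{\rm CV}=\hat h^{-2}$ be any measurable minimizer over $\kappa\in[0,\infty)$, and let $\hat u=\hat h/h_*$.

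Define
$$q_u(\xi)=\{1-\phi(u\xi)\}^2-1,\qquad w(\xi)=\xi q_1'(\xi),\qquad w_u(\xi)=u\,w(u\xi).$$
Integration by parts gives $\langle w_u\rangle=-\langle q_1\rangle=2L(0)-r$. Put
$$\hat F(u)=nh_*\mathrm{CV}(uh_*),\qquad\hat G(u)=ru^5-2L(0)+\nu_{h_*}(w_u).$$

**Theorem 1.** For every $B>0$ and every sufficiently large $A$, there are events $\Omega_n$ with $P(\Omega_n^c)\le Ce^{-B/h_*}$ on which
$$A^{-1}<\hat u<A,\qquad h_*\|X\|_{h_*}^2\le C,\qquad\sup_{1/A\le u\le A}|u^2\hat F'(u)-\hat G(u)|\le Ch_*.$$

*Proof.* The bound on $\hat u$ is proved in Appendix B. Apply Lemma 2 at $h_*$ with $y=B/h_*$. Since $n\asymp h_*^{-5}$, we have, simultaneously for all $h=uh_*$ with $u\in[1/A,A]$,
$$\|X\|_h+\|Z\|_h\le Ch^{-1/2},\qquad \|Z-X\|_h\le Ch^{1/2}.$$
Let $d_k=-2(\alpha-\rho_k)\mathcal D\rho_k$. By (3.1) and Lemma 1,
$$u^2\hat F'(u)=\frac{nh}{2\pi}\sum_kd_k|\hat c_k|^2-2L(0)+O(h^2).\tag{3.2}$$
Lemma 1 and $\alpha-1=O(h^5)$ also give $d_k=\mu^2h^4k^4+O(h^6k^6)$, $d_k^2\le C(hk)^6\omega(hk)$, and
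$$|d_k-w(hk)|\le C\min\{(hk)^4,h^2(1+|hk|)^{-2}\}\le Ch\,\omega(hk).$$

Expand $|\hat c_k|^2=|c_k|^2+2n^{-1/2}\mathrm{Re}(\bar c_kZ_k)+n^{-1}|Z_k|^2$ in (3.2). The first term contributes $ru^5+O(h^2)$. By Cauchy–Schwarz, the second contributes $O(n^{1/2}h^4\|Z\|_h)=O(h)$. The third contributes
$$\nu_h(w)+O\big(h^2\|Z\|_h^2+h\|Z-X\|_h(\|Z\|_h+\|X\|_h)\big)=\nu_h(w)+O(h).$$
Finally, $\nu_h(w)=\nu_{h_*}(w_u)$. □

### 3.2 Direct plug-in rule

Let $T_b$ be the kernel of a pilot profile $S$, with associated quantities $\phi_S$ and $\mu_S$. The profile $S$ may change sign, so higher-order pilots are included. The selector is
$$\hat\kappa_{\rm PI}=\beta(L)(n\hat\psi_4)_+^{2/5},\qquad\hat\psi_4=\frac1{n^2}\sum_{i,j}T_b^{(4)}(\Theta_i-\Theta_j)=\frac1{2\pi}\sum_kk^4\rho_k^S(b)|\hat c_k|^2.$$
We assume that $b$ is deterministic, $b\to0$ and $nb^5\to\infty$. Put $p(\xi)=\xi^4\phi_S(\xi)$.

**Theorem 2.** Let $f\in H^4$, $B>0$ and $\max(b^{-1},\log n)\le y\le Bnb^4$. With probability at least $1-Ce^{-y}$,
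$$\hat\psi_4=\psi-\frac{\mu_Sb^2}2R(f''')+\frac{\nu_b(p)}{nb^5}+O\Big(b^4+\sqrt{y/n}+\frac y{nb^3}\Big).$$

*Proof.* Expand $|\hat c_k|^2$ as before. By Lemma 1, the deterministic term is $\psi-\mu_Sb^2R(f''')/2+O(b^4)$.

The linear term is $2(P_n-P)(T_b*f^{(4)})$. The function $T_b*f^{(4)}$ has bounded $L^2$ norm and supremum $O(b^{-1/2})$, so Bernstein's inequality bounds this term by $C\sqrt{y/n}$.

For the quadratic term, Lemma 1 gives $|(bk)^4\rho^S_k-p(bk)|\le Cb^2\omega(bk)$. Lemma 2 gives $\|X\|_b\le C\sqrt y$ and $\|Z-X\|_b\le Cb\sqrt y$. Hence this term is $\nu_b(p)/(nb^5)+O(by/(nb^4))$. □

If $\mu_S\langle p\rangle>0$, as for the VM kernel, the two leading bias terms cancel at
$$b_*=\big[2\langle p\rangle/\{n\mu_SR(f''')\}\big]^{1/7}.$$
The value $b_*^{-2}$ is the oracle pilot $g_*$ in Theorem 5 of [Tsuruta and Sagae (2017)].

### 3.3 Capped plug-in rule

A plug-in rule undersmooths badly when a single high-frequency component of the data happens to be large. We prevent this by capping the estimate of $\psi$ with estimates that use fewer frequencies. Choose integers $m_n\asymp(n/\log^2n)^{1/9}$ and a sequence $\ell_n\to\infty$ with $\ell_n=o(n^{1/16})$.

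**Algorithm 1.**

Step 1. For $1\le m\le m_n$, compute $\displaystyle\hat Q_m=\frac1\pi\sum_{k=1}^mk^4\,\frac{n|\hat c_k|^2-1}{n-1}$.

Step 2. Set $\displaystyle\tilde\psi=\min\Big\{\hat Q_{m_n},\ \min_{m<m_n}(\hat Q_m+\ell_nm^{-9/2})\Big\}$.

Step 3. Return $\hat\kappa_{\rm CP}=\beta(L)(n\tilde\psi)_+^{2/5}$.

The algorithm uses no knowledge of $f$. The $\hat Q_m$ are standard projection estimators [Laurent (1997)], and the smoothness threshold $17/4$ below is that of [Bickel and Ritov (1988)]. Step 2 is a counterpart of the penalized maximum of [Laurent and Massart (2000)]. Here we take a minimum, and the penalty bounds the bias.

Let $H_m$ be the $m$th Fourier partial sum of the fourth derivative of the sampling density.

**Theorem 3.** Let $s>17/4$, and let the sample be drawn from densities $f_n\to f$ in $H^s$. Let $n^{-1/2}\le t_n=o(\ell_n^{-8})$, $B\ge1$ and $\varepsilon>0$. There are deterministic integers $m_*\to\infty$ with $m_*^4t_n\le1$ such that, for large $n$,
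$$P\big(|\tilde\psi-\psi(f_n)-2(P_n-P)H_{m_*}|>\varepsilon t_n\big)\le Ce^{-Bnt_n^2}.$$
The constant $C$ does not depend on $B$ or $\varepsilon$.

*Proof.* Write $t=t_n$, and let $c_k$ refer to $f_n$. The numbers $N_n=\pi^{-1}\sum_{k\ge1}k^{17/2}|c_k|^2$ are bounded. The Hoeffding decomposition is
$$\hat Q_m=Q_m+2(P_n-P)H_m+U_m,\qquad Q_m=\pi^{-1}\sum_{k=1}^mk^4|c_k|^2.$$
For $m'>m$, we have
$$0\le\psi(f_n)-Q_m\le N_nm^{-9/2},\qquad\|H_{m'}-H_m\|_2\le Cm^{-1/4},\qquad\|H_m\|_\infty\le Cm^{1/4}.\tag{3.3}$$
For $y\le n/m$, Lemma 3 gives, with probability at least $1-Ce^{-y}$,
$$|U_m|\le C(m^{9/2}y^{1/2}+m^4y)/n.\tag{3.4}$$

Let $m_*=\min\{m_n,\lfloor(\eta/t)^{1/4}\rfloor\}$ with $\eta\in(0,1)$. For each $m\le m_*$, apply (3.4) and Bernstein's inequality at the level $y_m=Bnt^2+2\log m$, which is at most $n/m$ for large $n$. Recall that $m_n^9\log n=o(n)$. Outside an event of probability $Ce^{-Bnt^2}$, uniformly in $m\le m_*$,
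$$|U_m|\le CB\eta t+o(t),\qquad|2(P_n-P)(H_{m_*}-H_m)|\le Ctm^{-1/4}\sqrt{B+2\log m}+o(t).$$
Choose $\eta$ so that the first bound is eventually at most $\varepsilon t$. The second bound is eventually at most $\varepsilon t+(\ell_n-N_n)m^{-9/2}$. Indeed, $\varepsilon t$ suffices for $m$ above a fixed $m_0$, and the other term suffices for $m\le m_0$ because $t\to0$. With (3.3), this gives
$$\hat Q_m+\ell_nm^{-9/2}\ge\hat Q_{m_*}-3\varepsilon t\qquad(m<m_*).$$

If $m_*=m_n$, then $\tilde\psi\le\hat Q_{m_*}$, and $\psi(f_n)-Q_{m_*}=O(m_n^{4-2s})=o(t)$.

If $m_*<m_n$, then $t>\eta m_n^{-4}$. For $m_*\le m\le m_n$ we therefore have, deterministically,
$$\hat Q_m\ge\hat Q_{m_*}-m_n^5/(n-1)=\hat Q_{m_*}-o(t).$$
Moreover, the penalty and the bias at $m_*$ are both $O(\ell_nt^{9/8})=o(t)$.

In both cases $|\tilde\psi-\hat Q_{m_*}|\le3\varepsilon t$ for large $n$. The claim follows with $5\varepsilon$ in place of $\varepsilon$. □

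## 4 Theoretical properties for the selectors

Let $\bar\Phi=1-\Phi$ be the standard normal tail.

**Definition 2.** Random variables $Y_n$ have a *Cramér expansion with scale $\epsilon_n\to0$ and skewness $\gamma$* if, for some $c>0$ and uniformly in $0\le x\le c/\epsilon_n$,
$$\log\frac{P(\pm Y_n>x)}{\bar\Phi(x)}=\pm\gamma\epsilon_nx^3+O\big((1+|x|)\epsilon_n+x^4\epsilon_n^2\big).\tag{4.1}$$

For an even real Schwartz function $a$, put
$$\tau(a)^2=\frac{R(f)}\pi\int a^2,\qquad\gamma(a)=\frac{2\int f^3\int a^3}{3\pi\tau(a)^3},\qquad\Lambda(a)=-\frac1{4\pi}\iint\log\{1-2f(\theta)a(\xi)\}d\theta d\xi.$$
We set $\Lambda(a)=\infty$ unless $2M\sup a<1$. With $F_0(u)=ru^4/4+2L(0)/u$, define
$$I(u)=\sup\Big[\sum_j\lambda_j\{F_0(u)-F_0(u_j)\}-\Lambda\Big(\sum_j\lambda_j(q_{u_j}-q_u)\Big)\Big],\tag{4.2}$$
where the supremum is over finite families $\lambda_j\ge0$, $u_j>0$. Finally, with KL the Kullback–Leibler divergence, let
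$$\mathcal K(y)=\inf\{\mathrm{KL}(f_1\|f):\ f_1\text{ is a density with }\psi(f_1)\le y\psi\}.$$

**Theorem 4 (LSCV).**

(a) Let $\sigma_{{\rm CV},n}=2\tau(w)h_*^{1/2}/(5r)\asymp n^{-1/10}$. Then $(\hat\kappa_{\rm CV}/\kappa_*-1)/\sigma_{{\rm CV},n}$ has a Cramér expansion with scale $h_*^{1/2}$ and skewness $\gamma(w)+3\tau(w)/(5r)$.

(b) For the VM kernel, $\hat u=(\hat\kappa_{\rm CV}/\kappa_*)^{-1/2}$ satisfies the large deviation principle on $(0,\infty]$ with speed $1/h_*\asymp n^{1/5}$ and good rate function $I$, where $I(\infty)=\infty$. The function $I$ vanishes only at $1$, and it is finite exactly on $(0,2^{3/10})$. For $u\ge1$,
$$I(u)=\frac1u\sup_{t\ge0}\Big[\frac1{4\pi}\iint\log\{1+2tf(\theta)w(\xi)\}d\theta d\xi-tr(2^{3/2}-u^5)\Big],\tag{4.3}$$
where $w(\xi)=2\xi^2(e^{-\xi^2/2}-e^{-\xi^2})$.

(c) For the VM kernel, $f>0$ and $0<z<2^{-3/5}$,
$$n^{-1}\log P(\hat\kappa_{\rm CV}/\kappa_*<z)\to-\mathcal K(2^{3/2}z^{5/2})<0.$$

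The variance in (a) corrects Theorem 4 of [Tsuruta and Sagae (2017)]. Their delta-method step multiplies by $25/4$ where it should divide, so their factor $50$ should be $32/25$.

**Theorem 5 (DPI).** Let $f\in H^4$.

(a) Let $\mu_S\langle p\rangle>0$, $b=b_*$ and $\sigma_{{\rm PI},n}=2\tau(p)/(5\psi nb_*^{9/2})\asymp n^{-5/14}$. Then $(\hat\kappa_{\rm PI}/\kappa_*-1)/\sigma_{{\rm PI},n}$ has a Cramér expansion with scale $b_*^{1/2}$ and skewness $\gamma(p)$.

(b) For any pilot profile, any $b\to0$ with $nb^5\to\infty$, and $z>1$,
$$\frac1{nb^4}\log P(\hat\kappa_{\rm PI}/\kappa_*>z)\to-\frac{(z^{5/2}-1)\psi}{2M\sup p}.$$
For the VM pilot, $\sup p=16e^{-2}$ and $nb_*^4\asymp n^{3/7}$.

(c) For the VM pilot, $b$ as in (b), $f>0$ and $0<z<1$,
$$n^{-1}\log P(\hat\kappa_{\rm PI}/\kappa_*<z)\to-\mathcal K(z^{5/2}).$$

**Corollary 1.** The Kolmogorov distances between the standardized errors in Theorems 4(a) and 5(a) and $N(0,1)$ are $O(n^{-1/10})$ and $O(n^{-1/14})$, respectively. For VM kernels, both orders are exact.

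Let $\sigma_*^2=16\,\mathrm{Var}\{f^{(4)}(\Theta_1)\}/(25\psi^2)$. This is the bound of [Fan and Marron (1992)], expressed for $\kappa$. It is positive: otherwise $f^{(4)}$ would equal $\psi$ a.e. on $\{f>0\}$ and $0$ a.e. on $\{f=0\}$, contradicting $\int f^{(4)}=0$.

**Theorem 6 (Capped rule).** Let $f\in H^s$ with $s>17/4$.

(a) Let the sample be drawn from $f_n\to f$ in $H^s$, and let $\kappa_*=\kappa_*(f_n)$. Then $\sqrt n(\hat\kappa_{\rm CP}/\kappa_*-1)\xrightarrow{d}N(0,\sigma_*^2)$. Moreover, if $\sqrt n\,t_n\to\infty$ and $t_n=o(\ell_n^{-8})$, then
$$\frac1{nt_n^2}\log P\{\pm(\hat\kappa_{\rm CP}/\kappa_*-1)>t_n\}\to-\frac1{2\sigma_*^2}.$$

(b) For $z>1$ and large $n$, $P(\hat\kappa_{\rm CP}/\kappa_*>z)\le e^{-n/\ell_n}$.

(c) For $f>0$ and $0<z<1$, $n^{-1}\log P(\hat\kappa_{\rm CP}/\kappa_*<z)\to-\mathcal K(z^{5/2})$.

The normal limit in (a) is of a known kind, and the contribution lies in the three tail statements. The next theorem shows that each of them is optimal. Let $\mathcal S$ be the set of positive, non-uniform $C^\infty$ densities.

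**Theorem 7 (Lower bounds).** Let $\hat\kappa$ be any selector.

(a) Let $f\in H^s$ with $s>17/4$, $t_n\to0$, $\sqrt n\,t_n\to\infty$ and $\varepsilon>0$. There are densities $f_n\to f$ in $H^s$ such that
$$\liminf\frac1{nt_n^2}\log P_{f_n}(|\hat\kappa/\kappa_*(f_n)-1|>t_n)\ge-\frac{1+\varepsilon}{2\sigma_*^2}.$$

(b) Suppose that $\hat\kappa/\kappa_*\to1$ in probability under every density in $\mathcal S$, and let $f>0$. Then
$$n^{-1}\log P(\hat\kappa/\kappa_*>z)\to0\qquad(z>1),$$
$$\liminf n^{-1}\log P(\hat\kappa/\kappa_*<z)\ge-\mathcal K(z^{5/2})\qquad(0<z<1).$$

The first limit in (b) also shows that no consistent selector satisfies Theorem 6(a) for *all* $t_n\to0$. Some restriction on $t_n$ is therefore necessary, and ours can be made arbitrarily mild.

The proofs rest on three lemmas. Let $\mathcal V$ be the convex set of functions $v(\theta,\xi)$ of the following form: on each arc of some finite partition of the circle, $v$ is a positive, even, continuous function of $\xi$ alone that equals $1$ outside a compact set. Put
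$$\nu^v(a)=\frac1{2\pi}\iint fva,\qquad J(v)=\frac1{4\pi}\iint(v-1-\log v),\qquad F_v(u)=F_0(u)+\nu^v(q_u).$$

**Lemma 4.** Let $a,a_1,\dots,a_d$ be even real Schwartz functions, and let $h\to0$.

(i) If $a\ne0$, then $\Xi_h(a)=\{\nu_h(a)-\langle a\rangle\}/\{\tau(a)h^{1/2}\}$ satisfies (4.1) on $-1\le x\le ch^{-1/2}$, with scale $h^{1/2}$ and skewness $\gamma(a)$.

(ii) If $2M\sup a<1$, then $h\log\mathrm Ee^{\nu_h(a)/h}\to\Lambda(a)$.

(iii) If $\sup a>0$ and $y\to\infty$, then $(h/y)\log P(\nu_h(a)>y)\to-1/(2M\sup a)$.

(iv) For $v\in\mathcal V$ and $\varepsilon>0$, $\liminf h\log P(\max_j|\nu_h(a_j)-\nu^v(a_j)|<\varepsilon)\ge-J(v)$.

Lemma 4 adapts the large deviation theory of Gaussian quadratic forms in [Bryc and Dembo (1997)], [Bercu et al. (1997)] and [Zani (2002)]. It is proved in Appendix C.

**Lemma 5.** Let $f>0$, $y>0$ and $V_m=\pi^{-1}\sum_{k=1}^mk^4|\hat c_k|^2$, and let $E_n$ be events.

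(i) If for each $m$ we have $E_n\subset\{V_m\le y\psi+1/m\}$ for large $n$, then $\limsup n^{-1}\log P(E_n)\le-\mathcal K(y)$.

(ii) If $f_1\in\mathcal S$ and $\log P_{f_1}(E_n)=o(n)$, then $\liminf n^{-1}\log P(E_n)\ge-\mathrm{KL}(f_1\|f)$.

(iii) $\mathcal K(y)=\inf\{\mathrm{KL}(f_1\|f):f_1\in\mathcal S,\ \psi(f_1)<y\psi\}$, and $\mathcal K(y)>0$ for $y<1$.

**Lemma 6.** For the VM kernel, $I$ vanishes only at $1$, is finite exactly on $(0,2^{3/10})$, and satisfies (4.3). For $u<2^{3/10}$ and $\delta,\eta>0$, there is $v\in\mathcal V$ with
$$J(v)\le I(u)+\eta,\qquad\inf_{|u'-u|\ge\delta}F_v(u')>F_v(u).$$

These two lemmas are proved in Appendices D and E. We also use the following consequence of the Mills ratio expansion. For $x\ge-1$ and $|\delta|\le(1+|x|)/2$,
$$\log\{\bar\Phi(x+\delta)/\bar\Phi(x)\}=-x\delta+O\big(\delta^2+|\delta|/(1+|x|)\big).\tag{4.4}$$

**Proof of Theorem 4.** For $u\in[1/A,A]$, the function $w_u$ and its first two $u$-derivatives are bounded by $C\omega$. Hence $\hat G$, $\hat G'$ and $\hat G''$ are bounded by a constant on $\Omega_n$.

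(a) Take $B=1$ and $A\ge2$ in Theorem 1. We have $\hat G'(u)=5ru^4+\nu_{h_*}(\partial_uw_u)$ and $\langle\partial_uw_u\rangle=0$. Since $\Lambda(ta)=t\langle a\rangle+O(t^2)$, Lemma 4(ii) gives $P(|\nu_h(a)-\langle a\rangle|>\varepsilon)\le e^{-c/h}$ for small $h$. Apply this on a fixed fine grid of values of $u$, and use the bound on $\hat G''$.

It follows that, outside an event of probability $Ce^{-c_1/h_*}$, the function $\hat G$ is strictly increasing on $[1/A,A]$. Moreover $|\hat G(\hat u)|\le Ch_*$, because $\hat F'(\hat u)=0$. Therefore
$$\hat G(u)>Ch_*\ \Rightarrow\ \hat u<u\ \Rightarrow\ \hat G(u)>-Ch_*,$$
and symmetrically for $\hat u>u$.

Put $t=\pm\sigma_{{\rm CV},n}x$ and $u=(1+t)^{-1/2}$. Then
$$\hat G(u)=r(u^5-1)+\tau(w)(uh_*)^{1/2}\,\Xi_{uh_*}(w),\qquad u^{-1/2}(1-u^5)=\tfrac52t\{1-\tfrac32t+O(t^2)\}.$$
Apart from the exceptional event, $\{\pm(\hat\kappa_{\rm CV}/\kappa_*-1)>\sigma_{{\rm CV},n}x\}$ thus lies between two events $\{\pm\Xi_{uh_*}(w)>x'\}$ with deterministic thresholds
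$$x'=x\mp\tfrac32\sigma_{{\rm CV},n}x^2+O(h_*^{1/2}+h_*x^3).$$
Lemma 4(i) and (4.4) give the stated expansion for both events. If $c$ in Definition 2 is small enough, their probabilities exceed $e^{-c_1/(2h_*)}$, so the exceptional event is absorbed in the remainder.

(b) On $\Omega_n$, the function $\hat F$ is Lipschitz on $[1/A,A]$ with a fixed constant. Integrating the approximation in Theorem 1 gives
$$\hat F(u')-\hat F(u)=F_0(u')-F_0(u)+\nu_{h_*}(q_{u'}-q_u)+O(h_*).\tag{4.5}$$

For the upper bound, fix a family in (4.2) with $\Lambda(a)<\infty$, where
$$a=\sum_j\lambda_j(q_{u_j}-q_u),\qquad d=\sum_j\lambda_j\{F_0(u)-F_0(u_j)\}.\tag{4.6}$$
Take $A$ so large that $u$ and all $u_j$ lie in $(1/A,A)$. On $\Omega_n\cap\{|\hat u-u|<\delta\}$ we have $\hat F(u_j)\ge\hat F(u)-C\delta$, and hence $\nu_{h_*}(a)\ge d-C\delta-o(1)$. Markov's inequality and Lemma 4(ii) give
$$\limsup h_*\log P(|\hat u-u|<\delta)\le\max\{-B,\ \Lambda(a)-d+C\delta\}.$$
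Let $\delta\to0$, then $B\to\infty$, and optimize over the family. The resulting bound is $-I(u)$.

For the lower bound, let $u<2^{3/10}$. Take $v$ from Lemma 6, take $B>J(v)$, and choose a fine finite grid $(u_j)$ in $[1/A,A]\setminus(u-\delta,u+\delta)$. Suppose that $\Omega_n$ occurs and that every $\nu_{h_*}(q_{u_j}-q_u)$ is close enough to $\nu^v(q_{u_j}-q_u)$. Then (4.5) and the Lipschitz bound force $|\hat u-u|<\delta$. By Lemma 4(iv),
$$\liminf h_*\log P(|\hat u-u|<\delta)\ge-I(u)-\eta.$$

The matching local bounds give the weak large deviation principle, and Theorem 1 gives exponential tightness. The full principle follows from Theorem 4.1.11 and Lemma 1.2.18 of [Dembo and Zeitouni (1998)]. The remaining assertions are in Lemma 6.

(c) For the VM kernel, $\rho_k$ is a product of Bessel function ratios $\mathcal I_{j+1}(\kappa)/\mathcal I_j(\kappa)$ with $j\ge0$, each of which increases in $\kappa$ [Amos (1974)]. Thus $(\alpha-\rho_k)^2$ is nondecreasing in $h$, and $d_k\ge0$.

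Fix $m$, and suppose that $\hat u>z^{-1/2}$. If $\hat u\le A$, then (3.2) vanishes at $\hat u$. Dropping the terms with $|k|>m$ gives
$$V_m\le2^{3/2}\psi\hat u^{-5}+o(1)\le2^{3/2}z^{5/2}\psi+o(1).$$
If $\hat u>A$, then $\mathrm{CV}(\hat h)\le\mathrm{CV}(h_*)$, (3.1) and monotonicity give
$$\tfrac14\{A^4-1+o(1)\}h_*^4V_m\le2\alpha K_{h_*}(0)/n.$$
Hence $V_m\le2^{7/2}\psi/(A^4-1)+o(1)$, which is the stronger bound when $A$ is large. All these remainders are deterministic, so Lemma 5(i) gives the upper bound.

Now let $f_1\in\mathcal S$ satisfy $\psi(f_1)<2^{3/2}z^{5/2}\psi$. Then $z\kappa_*(f)/\kappa_*(f_1)>2^{-3/5}$. Part (b), applied under $f_1$, shows that the event has $P_{f_1}$-probability at least $e^{-Cn^{1/5}}$. Lemma 5(ii) and (iii) give the lower bound. □

**Proof of Theorem 5.** (a) Use Theorem 2 with $y=1/b_*$. Since $n\asymp b_*^{-7}$ and $\sigma_{{\rm PI},n}\asymp b_*^{5/2}$, outside an event of probability $Ce^{-1/b_*}$,
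$$\hat\psi_4/\psi-1=\tfrac52\sigma_{{\rm PI},n}\{\Xi_{b_*}(p)+O(b_*^{1/2})\}.$$
For $x\le cb_*^{-1/2}$ we have $\sigma_{{\rm PI},n}x^2=O(b_*^{1/2})$. The event in (4.1) therefore lies between two events $\{\pm\Xi_{b_*}(p)>x+O(b_*^{1/2})\}$. We conclude as in Theorem 4(a).

(b) Use Theorem 2 with $y=Bnb^4$. Outside an event of probability $Ce^{-Bnb^4}$, we have $\hat\psi_4=\psi+\nu_b(p)/(nb^5)+O(b)$. Apply Lemma 4(iii) at the levels $nb^5\{(z^{5/2}-1)\psi\pm Cb\}$, and take $B$ large.

(c) The VM coefficients are nonnegative and tend to $1$, so $\hat\psi_4\ge(1-o(1))V_m$ for each $m$. Lemma 5(i) gives the upper bound. The selector is consistent by the expansion in (b), because $\mathrm E|\nu_b(p)|=O(1)$. Theorem 7(b), proved below, gives the lower bound. □

**Proof of Corollary 1.** For small $c$, the right side of (4.1) is at most $C\epsilon_n(1+x^3)\le C+x^2/4$ in absolute value. Hence
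$$|P(\pm Y_n>x)-\bar\Phi(x)|\le C\epsilon_n(1+x^3)e^{-x^2/4}\qquad(0\le x\le c/\epsilon_n).$$
Larger $x$ are handled by monotonicity. For VM kernels, $w$ and $p$ are nonnegative, so both skewnesses are positive. At a large fixed $x$, the term $\gamma\epsilon_nx^3$ then dominates the remainder in (4.1), which gives the matching lower bound. □

**Proof of Theorem 6.** (a) In Theorem 3, the variance of $H_{m_*}(\Theta_1)$ tends to $\mathrm{Var}\{f^{(4)}(\Theta_1)\}$, and $t_n\|H_{m_*}\|_\infty\to0$ by (3.3). Let $Y=4(P_n-P)H_{m_*}/(5\psi)$.

For $t_n=n^{-1/2}$, Lindeberg's theorem gives $\sqrt n\,Y\xrightarrow{d}N(0,\sigma_*^2)$. For $\sqrt n\,t_n\to\infty$, Taylor expansion gives
$$(nt_n^2)^{-1}\log\mathrm Ee^{\lambda nt_nY}\to\lambda^2\sigma_*^2/2\qquad(\lambda\in\mathbb R).$$
By the Gärtner–Ellis theorem, $(nt_n^2)^{-1}\log P(\pm Y>xt_n)\to-x^2/(2\sigma_*^2)$ for every $x>0$. Since $\hat\kappa_{\rm CP}/\kappa_*=\{\tilde\psi_+/\psi(f_n)\}^{2/5}$, both claims follow from Theorem 3 as $B\to\infty$ and $\varepsilon\to0$.

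(b) Let $\delta=(z^{5/2}-1)\psi/3$ and $m=\lceil(\ell_n/\delta)^{2/9}\rceil$. For large $n$ we have $m<m_n$, so
$$\tilde\psi\le\psi+\delta+2(P_n-P)H_m+U_m.$$
Take $y=\eta n/m^4$ with $\eta$ small and fixed. By Bernstein's inequality and (3.4), each of the last two terms is at most $\delta$ outside an event of probability $Ce^{-y}$. Finally, $y\ge cn\ell_n^{-8/9}\gg n/\ell_n$.

(c) Uniformly in $m'\le m_n$, we have $\hat Q_{m'}\ge V_{m'}-o(1)$. Hence $\tilde\psi\ge\min(V_m,\ell_nm^{-9/2})-o(1)$ for each fixed $m$, and Lemma 5(i) gives the upper bound. The lower bound follows from (a) and Theorem 7(b). □

**Proof of Theorem 7.** We use the change of measure of [Bahadur (1960)]. The asymmetry in (b) reflects the fact that $\psi$ is only lower semicontinuous, as in [Donoho (1988)].

(a) Approximating a multiple of $f^{(4)}-\psi$ in $L^2$, choose a trigonometric polynomial $\chi$ such that, under $f$,
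$$\mathrm E\chi=0,\qquad\lambda:=\frac4{5\psi}\mathrm E(f^{(4)}\chi)>1,\qquad\mathrm E\chi^2<\frac{1+\varepsilon}{\sigma_*^2}.$$
The densities $f_n^\pm=f(1\pm t_n\chi)$ satisfy $\kappa_*(f_n^\pm)/\kappa_*(f)=1\pm\lambda t_n+O(t_n^2)$. One of the events $E_n^+=\{\hat\kappa\le\kappa_*(f)\}$ and $E_n^-=\{\hat\kappa\ge\kappa_*(f)\}$ has $P_f$-probability at least $1/2$. Let $f_n$ be the density with the same sign.

On that event, $|\hat\kappa/\kappa_*(f_n)-1|>t_n$ for large $n$. The log-likelihood ratio of $f_n$ to $f$, divided by $nt_n^2$, tends to $-\mathrm E\chi^2/2$ in $P_f$-probability. This gives the bound.

(b) Let $z<1$. If $f_1\in\mathcal S$ and $\psi(f_1)<z^{5/2}\psi$, consistency gives $P_{f_1}(\hat\kappa<z\kappa_*(f))\to1$. Apply Lemma 5(ii) and (iii).

Let $z>1$, and consider the densities $f+\delta k^{-2}\cos k\theta$ with $\pi\delta^2>z^{5/2}\psi$. As $k\to\infty$, they converge uniformly to $f$, while their values of $\psi(\cdot)$ tend to $\psi+\pi\delta^2$. Slight smoothing gives $f_1\in\mathcal S$ with $\psi(f_1)>z^{5/2}\psi$ and $\mathrm{KL}(f_1\|f)$ arbitrarily small. Apply consistency and Lemma 5(ii). □

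## 5 Conclusion

The table summarizes the results for VM kernels and a smooth positive density. Its last two columns give the order of $-\log P$.

| Selector | Typical relative error | $\hat\kappa/\kappa_*>z>1$ | $\hat\kappa/\kappa_*<z<1$ |
|---|---|---|---|
| LSCV | $n^{-1/10}$ | $n^{1/5}$ | $n^{1/5}$ if $z>2^{-3/5}$; $n$ if $z<2^{-3/5}$ |
| DPI with pilot $b_*$ | $n^{-5/14}$ | $n^{3/7}$ | $n$, optimal constant |
| Capped rule | $n^{-1/2}$ | at least $n/\ell_n$ | $n$, optimal constant |
| Any consistent selector | | $o(n)$ | $O(n)$ |

These results quantify the greater stability of DPI over LSCV that Tsuruta and Sagae observed in simulations. They also show that the capped rule gives the best attainable protection in both directions. All the results are asymptotic, and we have not studied the choice of $m_n$ and $\ell_n$ in small samples.

## Appendix A

**Proof of Lemma 1.** For a smooth, rapidly decreasing $G$, let
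$$[G]_k=\int_{|z|\le\pi/h}G\big(h^{-2}(1-\cos hz)\big)\cos(hkz)\,dz.$$
On this range, $h^{-2}(1-\cos hz)$ lies between $2z^2/\pi^2$ and $z^2/2$. Its difference from $z^2/2$, and each derivative of that difference, is $O(h^2(1+z^4))$.

Consider $G(h^{-2}(1-\cos hz))$ minus the $(2\pi/h)$-periodization of $G(z^2/2)$. By the preceding bounds, this function and each of its derivatives have $L^1$ norm $O(h^2)$ over a period. Repeated integration by parts gives
$$[G]_k=\int_{\mathbb R}G(z^2/2)\cos(hkz)dz+O(h^2(1+|hk|)^{-l}).$$
Taylor expansion of $\cos(hkz)$ gives
$$[G]_0-[G]_k=\tfrac12h^2k^2\int_{\mathbb R}z^2G(z^2/2)dz+O(h^4k^4).$$

Now $\rho_k=[L]_k/[L]_0$ and $K_h(0)=L(0)/(h[L]_0)$. Also $\mathcal D[L]_k=[L_1]_k$, where $L_1(t)=-L(t)-2tL'(t)$. The function $L_1(z^2/2)=-\{zL(z^2/2)\}'$ has cosine transform $\xi\phi'(\xi)$, integral $0$ and second moment $2\mu$. The quotient rule gives all the claims. If $L\ge0$ and $L(0)>0$, then $[L]_0\ge c$ for all $h\le1$. □

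**Proof of Lemma 2.** By [Komlós et al. (1975)], the uniform empirical process $\alpha_n$ and a Brownian bridge $B_n$ can be coupled so that
$$P(\|\alpha_n-B_n\|_\infty>Cn^{-1/2}y)\le Ce^{-y}\qquad(y\ge\log n).$$
Let $F$ be the distribution function of $f$ on $[-\pi,\pi]$, and generate the sample by the quantile transformation. Then $Z_k=ik\int e^{-ik\theta}\alpha_n(F(\theta))d\theta$. Define $Y_k$ in the same way from $B_n$. With an independent standard normal $\zeta$, the sequence $X_k=Y_k+c_k\zeta$ has the required law.

Parseval's identity gives
$$\|Z-Y\|_h^2\le h^{-2}\sum_{k\ne0}k^{-2}|Z_k-Y_k|^2\le Ch^{-2}\|\alpha_n-B_n\|_\infty^2.$$
Also $\|X-Y\|_h\le Ch|\zeta|$. Finally, $\|X\|_h^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $2\pi M$, and their sum is $\sum_k\omega(hk)\le C/h$. Thus $\mathrm Ee^{c\|X\|_h^2}\le e^{C/h}$, and Markov's inequality completes the proof. □

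## Appendix B

We prove the bound on $\hat u$ in Theorem 1. Let $h_1=\min(h,1)$ and $\Delta(h)=(nh_1)^{-1}+h_1^4$. Let $\Psi_h$ be the function with Fourier coefficients $(\alpha-\rho_k)^2c_k$. The Hoeffding decomposition for the kernel $\Gamma_h=K_h*K_h-2\alpha K_h$ gives
$$\mathrm{CV}(h)=C_n+m(h)+e(h),$$
where the random variable $C_n$ does not depend on $h$, and
$$m(h)=\frac{R(K_h)}n+\frac{n-1}n\int\Psi_hf,\qquad e(h)=\frac{2(n-1)}n(P_n-P)\Psi_h+\frac{U_h}{n^2}.$$

We have $R(K_h)\asymp1/h_1$ and $0\le1-\rho_k\le Ch_1^2k^2$. Fix $k\ne0$ with $c_k\ne0$. Then $1-\rho_k\ge ch_1^2$, by Lemma 1 for small $h$ and by compactness in $\kappa$ otherwise. Hence $m(h)\asymp\Delta(h)$ uniformly in $h\in(0,\infty]$.

Since $\sum k^2|c_k|<\infty$, we have $\|\Psi_h\|_\infty\le C\Delta(h)^{1/2}$. The coefficients of $\Gamma_h$ satisfy $\|g\|_{\ell^\infty}\le C$ and $\|g\|_{\ell^1}+\|g\|_{\ell^2}^2\le C/h_1$. Take $y=2B/h_*$. For each $h$, Hoeffding's inequality and Lemma 3 give, with probability at least $1-Ce^{-y}$ and for large $n$,
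$$|e(h)|\le C\{\sqrt{\Delta(h)y/n}+y/n+\Delta(h)y^2/n\}\le m(h)/4+Cy/n.\tag{B.1}$$

Use a grid of mesh $n^{-2}$ in $\log h\in[-n,0]$ and in $\kappa\in[0,1]$. It has $O(n^3)$ points. In these coordinates, the derivatives of $\mathrm{CV}$ and $m$ are deterministically $O(1/h_1)$, so their oscillations between grid points are $o(\Delta(h))$. With probability at least $1-Ce^{-B/h_*}$, (B.1) therefore holds for all $h\ge e^{-n}$, with $1/2$ in place of $1/4$.

For large $n$, we have $\Delta(h)\ge cAn^{-4/5}$ outside $(h_*/A,Ah_*)$. On the other hand, $\Delta(h_*)+y/n\le Cn^{-4/5}$, with $C$ independent of $A$. For large $A$, it follows that $\mathrm{CV}(h)>\mathrm{CV}(h_*)$ at all such $h\ge e^{-n}$.

It remains to consider $h<e^{-n}$. With probability at least $1-Cn^2e^{-n/2}$, all pairwise circular distances exceed $e^{-n/2}>h^{1/2}$. Then $K_h(\Theta_i-\Theta_j)\le C$ for $i\ne j$, and
$$\mathrm{CV}(h)\ge c/(nh)-C>C/h_*\ge\mathrm{CV}(h_*).$$
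The same estimate shows that $\mathrm{CV}(h)\to\infty$ almost surely as $h\to0$, so a minimizer exists. □

## Appendix C

We prove Lemma 4, starting with a trace formula of the type in [Kac et al. (1953)]. Let $\mathrm{Op}(a)$ multiply the $k$th Fourier coefficient by $a(hk)$. For bounded measurable functions $m_i(\theta)$ and continuous functions $a_i(\xi)=O((1+\xi^2)^{-1})$,
$$h\,\mathrm{tr}\prod_{i=1}^jm_i\mathrm{Op}(a_i)\to\frac1{2\pi}\int\prod_im_i\,d\theta\int\prod_ia_i\,d\xi.$$
Indeed, conjugation by $e^{ik\theta}$ turns $\mathrm{Op}(a_i)$ into an operator that converges strongly to the scalar $a_i(\xi)$ as $h\to0$ and $hk\to\xi$. The $k$th diagonal entry of the product thus tends to $(2\pi)^{-1}\int\prod m_i\cdot\prod a_i(\xi)$. It is bounded by $C|a_j(hk)|$, so dominated convergence applies.

A finite sum $\mathsf T=\sum m_i\mathrm{Op}(a_i)m_i$ with real $m_i,a_i$ has trace norm $O(1/h)$. Let $\sigma=\sum m_i^2a_i$. Polynomial approximation gives
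$$h\,\mathrm{tr}\{\mathsf Tg(\mathsf T)\}\to\frac1{2\pi}\iint\sigma g(\sigma)\tag{C.1}$$
for every $g$ that is continuous on a compact interval containing the spectra and the range of $\sigma$.

Let $\mathsf A=\sqrt f\,\mathrm{Op}(a)\sqrt f$. Its eigenvalues $\lambda_j$ lie in $[M\inf a,M\sup a]$, and $\nu_h(a)=h\sum\lambda_j\zeta_j^2$ with independent standard normal $\zeta_j$.

**(i)** For $j=1,2,3$,
$$\mathrm{tr}\,\mathsf A^j=(2\pi)^{-j}\sum_{l_1+\dots+l_j=0}c_{l_1}\cdots c_{l_j}\sum_k\prod_{i=1}^ja(h(k+l_1+\dots+l_i)).$$
The inner sum, multiplied by $h$, is $\int a^j+O(h(1+\sum|l_i|))$. Since $\sum|lc_l|<\infty$, we obtain $h\,\mathrm{tr}\,\mathsf A^j=\langle a^j\rangle\int f^j+O(h)$.

Put $\epsilon=h^{1/2}$. Then $\Xi_h(a)=(1+O(\epsilon^2))\Xi+O(\epsilon)$ with deterministic remainders, where
$$\Xi=\sum e_j(\zeta_j^2-1),\quad\mathrm{Var}\,\Xi=1,\quad\max|e_j|\le C\epsilon,\quad\gamma_h:=\tfrac43\sum e_j^3=\gamma(a)\epsilon+O(\epsilon^3).$$
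By (4.4), it suffices to treat $\Xi$. By replacing $a$ with $-a$, it suffices to treat the upper tail. For $-1\le x\le0$, the Berry–Esseen theorem gives the claim.

For $0\le x\le c/\epsilon$, we use Cramér's tilting. The cumulant generating function is $\mathcal C(t)=t^2/2+\gamma_ht^3+O(\epsilon^2t^4)$ when $\epsilon|t|$ is small, and its power series may be differentiated termwise. Choose $t\ge0$ with $\mathcal C'(t)=x$. Then
$$\mathcal C(t)-tx=-x^2/2+\gamma_hx^3+O(\epsilon^2x^4),\qquad x_1:=t\,\mathcal C''(t)^{1/2}=x+O(\epsilon x^2).$$
Under the tilted law, $\Xi-x$ has the same form as $\Xi$, with weights $e_j/(1-2te_j)$. The Berry–Esseen theorem and integration by parts give
$$P(\Xi>x)=e^{\mathcal C(t)-tx}\{e^{x_1^2/2}\bar\Phi(x_1)+O(\epsilon)\}.$$
The function $e^{x^2/2}\bar\Phi(x)$ is of order $1/(1+x)$, and its logarithmic derivative is $O(1/(1+x))$. The expression in braces therefore equals $e^{x^2/2}\bar\Phi(x)\{1+O(\epsilon(1+x))\}$. This proves (i).

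**(ii)** Apply (C.1) to $\log\mathrm Ee^{\nu_h(a)/h}=-\frac12\mathrm{tr}\log(1-2\mathsf A)$.

**(iii)** For the upper bound, apply Markov's inequality and (ii) to $ta$, and let $t\uparrow1/(2M\sup a)$.

For the lower bound, apply (C.1) with $g$ supported near $M\sup a$. This shows that the largest eigenvalue $\lambda_1$ tends to $M\sup a$. Since $h\sum|\lambda_j|\le C$, independence and Markov's inequality give $P(\nu_h(a)>y)\ge\frac12P(h\lambda_1\zeta_1^2>y+2C)$, which has the stated exponent.

**(iv)** Let $v=v_i(\xi)$ on the arc $A_i$, and put $\mathsf T=\sum1_{A_i}\mathrm{Op}(v_i-1)1_{A_i}$. This operator has finite rank. Because the arcs are disjoint, its eigenvalues $t_j$ lie in a fixed compact subset of $(-1,\infty)$.

Let $\tilde P$ give the white noise $dW$ the covariance $1+\mathsf T$. Under $\tilde P$,
$$h\log\frac{d\tilde P}{dP}=\frac h2\sum_j\{t_j\zeta_j^2-\log(1+t_j)\}$$
with standard normal $\zeta_j$. By (C.1), its mean tends to $J(v)$, and its variance is $O(h)$. Under $\tilde P$, the mean of $\nu_h(a)$ is $h\,\mathrm{tr}\{\mathsf A(1+\mathsf T)\}\to\nu^v(a)$, and its variance is also $O(h)$.

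Thus, with $\tilde P$-probability tending to one, the event in (iv) occurs and $dP/d\tilde P\ge e^{-(J(v)+\eta)/h}$. Since $\eta>0$ is arbitrary, (iv) follows. □

## Appendix D

We prove Lemma 5.

**(i)** Regard $V_m$ as a weakly continuous function of a probability measure on the circle. The sets $\{V_m\le y\psi+1/m\}$ are compact, and they decrease to the set of densities with $\psi(f_1)\le y\psi$. Since KL is lower semicontinuous, its minima over these sets increase to $\mathcal K(y)$. Sanov's upper bound gives (i). The infimum defining $\mathcal K(y)$ is attained, so it is positive for $y<1$.

**(ii)** The function $\log(f_1/f)$ is bounded. Put $K=\mathrm{KL}(f_1\|f)$. A change of measure and Hoeffding's inequality give, for each $\eta>0$,
$$P(E_n)\ge e^{-n(K+\eta)}\{P_{f_1}(E_n)-e^{-cn\eta^2}\}.$$

**(iii)** A density with $\psi(f_1)\le y\psi$ is continuous. If it is non-uniform, its Poisson means belong to $\mathcal S$, have strictly smaller $\psi(\cdot)$, and converge to it uniformly. If it is uniform, add a small multiple of $\cos\theta$. In both cases the divergences converge, because $f>0$. □

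## Appendix E

We prove Lemma 6.

**Step 1: duality.** Maximizing the integrand pointwise in $v$ gives, for every bounded positive $v$,
$$\nu^v(a)-J(v)\le\Lambda(a).\tag{E.1}$$
If $2M\sup a<1$, the supremum of the left side over $\mathcal V$ equals $\Lambda(a)$, as we see by approximating $v=1/(1-2fa)$. If $2M\sup a>1$, the supremum is infinite, as we see by making $v$ large where $2fa>1$. By (E.1) and (4.2),
$$I(u)\le J(v)\quad\text{whenever $u$ minimizes }F_v.\tag{E.2}$$

For $v\equiv1$, the function $F_1(u)=ru^4/4+r/u$ has the unique minimizer $1$. Thus $I(1)=0$. For $u\ne1$, the single point $u_1=1$ with a small weight $\lambda$ gives $I(u)\ge\lambda\{F_1(u)-F_1(1)\}-O(\lambda^2)>0$.

**Step 2: unique minimizers.** Let $G_v(u)=u^2F_v'(u)=r(u^5-2^{3/2})+\nu^v(w_u)$. Suppose that $0<v\le1$. Since $w\ge0$, we have $G_v(u)\le r(u^5-1)<0$ for $u<1$. For $u\ge1$, we use $\partial_uw_u(\xi)=(\xi w)'(u\xi)$ and $\int(\xi w)'=0$ to obtain
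$$G_v'(u)\ge5r-\frac1{4\pi}\int|(\xi w)'|>0.$$
The last inequality holds because $5r>1.4$, while the total variation of $\xi w=2\xi^3e^{-\xi^2/2}-2\xi^3e^{-\xi^2}$ is at most $8(3/e)^{3/2}(1+2^{-3/2})<13$. Hence any zero of $G_v$ is the unique minimizer of $F_v$.

We claim that every $u<2^{3/10}$ is the unique minimizer of $F_{v_u}$ for some $v_u\in\mathcal V$.

For $u>1$, take $v=1-\lambda(1-|\xi|/T)_+$. Then $G_v(u)>0$ at $\lambda=0$, and $G_v(u)<0$ at $\lambda=1$ if $T$ is large. Some $\lambda\in(0,1)$ therefore gives $G_v(u)=0$.

For $u\le1$, take $v=1+\lambda(1-|\xi|)_+$, with $\lambda\ge0$ chosen so that $G_v(u)=0$. Here $\nu^v(w_{u'})=(2\pi)^{-1}\int w(\xi)v(\xi/u')d\xi$ is nondecreasing in $u'$, so $G_v$ is strictly increasing. This proves the claim. By (E.2), $I$ is finite on $(0,2^{3/10})$.

**Step 3: formula (4.3).** In (4.2), take the single point $u_1=u-\delta$ with $\lambda_1=tu/\delta$. The argument of $\Lambda$ is nonpositive, and it tends to $-tw(u\,\cdot)$ as $\delta\downarrow0$. By dominated convergence, $I(u)$ is at least the right side of (4.3). That expression is infinite for $u\ge2^{3/10}$.

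For $1\le u<2^{3/10}$, choose $t\ge0$ such that $v=1/\{1+2tf(\theta)w(u\xi)\}$ satisfies $G_v(u)=0$. This is possible by the intermediate value theorem. Step 2 and (E.2) give $I(u)\le J(v)$. Using $v-1=-2tf\,w(u\,\cdot)\,v$ and $G_v(u)=0$, we find that $J(v)$ equals $u^{-1}$ times the bracket in (4.3) at this $t$. This proves (4.3).

**Step 4: near-optimal $v$.** Let $u<2^{3/10}$ and $0<\varepsilon<1$, and fix finitely many points $u_j$. We claim that some $v\in\mathcal V$ satisfies
$$J(v)<I(u)+\varepsilon,\qquad F_v(u)-F_v(u_j)<\varepsilon\quad\text{for all }j.\tag{E.3}$$
Suppose not. Since $J$ is convex and $F_v$ is affine in $v$, finite-dimensional separation gives $\lambda_0,\lambda_j\ge0$, not all zero, such that
$$\lambda_0\{J(v)-I(u)-\varepsilon\}+\sum_j\lambda_j\{F_v(u)-F_v(u_j)-\varepsilon\}\ge0\qquad(v\in\mathcal V).$$
Taking $v=v_u$ shows that $\lambda_0>0$, so we may set $\lambda_0=1$. With $a$ and $d$ as in (4.6), we get $\nu^v(a)-J(v)\le d-I(u)-\varepsilon$ on $\mathcal V$. Step 1 then gives $2M\sup a\le1$. Since $J\ge0$, it also gives
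$$td-\Lambda(ta)\ge t\{I(u)+\varepsilon\}\qquad(0<t<1).$$
For $t$ near $1$, this contradicts (4.2). Hence (E.3) holds.

Now consider the set $\{v:J(v)\le I(u)+1\}$. Applying (E.1) to $-tq_{u'}$ with a small fixed $t$ gives $F_v(u')\ge ru'^4/4+r/(2u')-C$ on this set. Applying it to $tw_{u'}$ shows that these $F_v$ are uniformly Lipschitz on compact intervals. Also $F_v(u)\le F_0(u)$. A sufficiently wide and fine grid in (E.3) therefore gives $F_v(u)\le\inf F_v+2\varepsilon$.

Finally, let $g_0=\inf_{|u'-u|\ge\delta}F_{v_u}(u')-F_{v_u}(u)>0$ and $\bar v=(1-\vartheta)v+\vartheta v_u$ with $0<\vartheta<1$. Then
$$F_{\bar v}(u')-F_{\bar v}(u)\ge\vartheta g_0-2\varepsilon\quad(|u'-u|\ge\delta),\qquad J(\bar v)\le I(u)+\varepsilon+\vartheta J(v_u).$$
Choosing first $\vartheta$ and then $\varepsilon$ small completes the proof. □
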